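\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the local convergence of Newton's method\\ for strongly regular generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ferreira and Silva on the local convergence of Newton's method for strongly regular generalized equations under a majorant condition. No perturbation lemma or implicit function theorem is used. One inequality and the contraction principle give the existence and local uniqueness of the Newton step, its sharp error bound and the local uniqueness of the solution. The proof yields an explicit convergence radius. An example shows that the optimality statement of the theorem must be understood for the class of problems sharing a majorant function, and not for each problem separately.
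\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be Banach spaces, $\Omega\subseteq X$ an open set, $f:\Omega\to Y$ a continuously differentiable function and $F:X\rightrightarrows Y$ a set-valued mapping. The generalized equation
\begin{equation}\label{eq:ge}
f(x)+F(x)\ni 0
\end{equation}
is a nonlinear equation when $F\equiv\{0\}$ and a variational inequality when $F$ is the normal cone mapping $N_C$ of a convex set $C$. Newton's method for \eqref{eq:ge}, which goes back to Josephy \cite{Josephy}, linearizes $f$ and leaves $F$ unchanged:
\begin{equation}\label{eq:newton}
f(x_k)+f'(x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni 0,\qquad k=0,1,\ldots.
\end{equation}
In its local analysis, Robinson's strong regularity \cite{Robinson} replaces the invertibility of $f'$ at the solution; see \cite[Section~6C]{DR}.

For equations, the Lipschitz condition on $f'$ can be replaced by a comparison with a scalar function, and this gives sharp error bounds and convergence radii; see Wang \cite{Wang} and Ferreira \cite{F09,F11}. Such majorant conditions were applied to maximal monotone $F$ in Hilbert spaces in \cite{Silva,AG}. Ferreira and Silva \cite[Theorem~4]{FS} treated arbitrary strongly regular generalized equations. Their proof starts from an extension of Robinson's perturbation lemma, for whose proof they refer to \cite{Robinson}. From it they deduce that the linearization of \eqref{eq:ge} at every point near the solution has a Lipschitz local inverse. They then estimate the Newton step, shrinking the neighborhood several times, and prove uniqueness of the solution by a separate argument.

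We prove their theorem without constructing these inverses. Let $\psi$ be the majorant function and let $x$ be at distance $t$ from the solution $\bar x$. The Newton step from $x$ is a fixed point of a map $\Phi$ with Lipschitz constant $q=1+\psi'(t)<1$, and the majorant condition gives
\begin{equation}\label{eq:idea}
\|\Phi(z)-\bar x\|\le(1-q)\,t_++q\,\|z-\bar x\|,\qquad t_+=|t-\psi(t)/\psi'(t)|.
\end{equation}
The right-hand side is a convex combination, so $\Phi$ maps the closed ball of radius $t_+$ about $\bar x$ into itself. The step therefore exists and has error at most $t_+$, which is the sharp bound. No neighborhood has to be shrunk. Uniqueness of the solution needs no further estimate, because a solution is its own Newton step.

Several ingredients are borrowed. The fixed point reformulation is Robinson's \cite{Robinson}. Applying a fixed point theorem at each Newton step, on a ball about the solution, is the method of Dontchev \cite{Dontchev}, who assumed a Lipschitz derivative and Aubin continuity. Quantitative results under metric regularity are given in \cite{ANN}, and a semilocal analysis combining majorants with a contraction principle is given in \cite{FJPS}. Rates for Newton sequences that are assumed to exist are derived under strong subregularity in \cite[Section~6]{CDK}. The bound on the Taylor remainder, the scalar facts about $\psi$ and the cycling example used below come from the theory for equations \cite{F09,F11}. Our contribution is the observation that \eqref{eq:idea} gives the theorem of \cite{FS} directly, with its exact constants and an explicit radius.

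Section~\ref{sec:pre} contains the background material. The theorem is stated in Section~\ref{sec:main}, the Newton step is analyzed in Section~\ref{sec:step}, and the proof is completed in Section~\ref{sec:proof}. Section~\ref{sec:cases} treats two particular cases, and Section~\ref{sec:final} contains closing comments.

\section{Preliminaries}\label{sec:pre}
We write $B(x,t)$ and $B[x,t]$ for the open and closed balls with center $x$ and radius $t$. Throughout, $X$, $Y$, $\Omega$, $f$ and $F$ are as in the Introduction.

\begin{definition}\label{def:sr}
The mapping $f+F$ is \emph{strongly regular at $\bar x\in\Omega$ for $0$ with modulus $\lambda>0$} if $0\in f(\bar x)+F(\bar x)$ and there are neighborhoods $U$ of $\bar x$ and $V$ of $0\in Y$ and a $\lambda$-Lipschitz function $s:V\to U$ such that, for all $y\in V$ and $z\in U$,
\begin{equation}\label{eq:sr}
y\in f(\bar x)+f'(\bar x)(z-\bar x)+F(z)\quad\Longleftrightarrow\quad z=s(y).
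\end{equation}
We call $\delta\in(0,\infty]$ a \emph{regularity radius} if $B(\bar x,\delta)\subseteq U$ and $B(0,\delta/\lambda)\subseteq V$.
\end{definition}

This is the definition used in \cite{FS}, without the requirement $U\subseteq\Omega$, which we do not need. Note that $s(0)=\bar x$ and that a regularity radius always exists. If $F\equiv\{0\}$, the definition says that $f(\bar x)=0$ and $f'(\bar x)$ has an inverse of norm at most $\lambda$, and one may take $\delta=\infty$.

Apart from calculus, the proof uses only the following fact.

\begin{theorem}[Contraction principle]\label{th:banach}
A map from a nonempty closed subset of a Banach space into itself with Lipschitz constant $q<1$ has a fixed point.
\end{theorem}

\section{Local convergence of the Newton method}\label{sec:main}
We first recall the majorant condition.

\begin{definition}\label{def:maj}
Let $\bar x\in\Omega$, $R>0$ and $\kappa:=\sup\{t\in[0,R):B(\bar x,t)\subseteq\Omega\}$. A continuously differentiable $\psi:[0,R)\to\mathbb R$ is a \emph{majorant function for $f$ on $B(\bar x,R)$ with modulus $\lambda$} if
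\begin{equation}\label{eq:maj}
\lambda\|f'(x)-f'(\bar x+\tau(x-\bar x))\|\le\psi'(\|x-\bar x\|)-\psi'(\tau\|x-\bar x\|)
\end{equation}
whenever $x\in B(\bar x,\kappa)$ and $\tau\in[0,1]$, and
\begin{itemize}
\item[\bf h1)] $\psi(0)=0$ and $\psi'(0)=-1$;
\item[\bf h2)] $\psi'$ is strictly increasing.
\end{itemize}
\end{definition}

Given such a $\psi$, put $\nu:=\sup\{t\in[0,R):\psi'(t)<0\}$, $\sigma:=\sup\{t\in(0,\kappa):\psi(t)<0\}$ and
\begin{gather*}
\theta(0):=0,\qquad \theta(t):=\frac{\psi(t)}{t\psi'(t)}-1\quad(0<t<\nu),\\
\rho:=\sup\{t\in(0,\nu):\theta(t)<1\},\qquad
\rho_0:=\sup\{t\in(0,\nu):\theta<1\text{ on }[0,t]\}.
\end{gather*}
The constant $\rho$ is that of \cite{FS}, and $\rho_0\le\rho$ is its counterpart in \cite{F11}. The next result is \cite[Theorem~4]{FS}, with explicit values for the radii $r_{\bar x}$ and $\bar\sigma$ whose existence is asserted there, and with the last assertion made precise (see Remark~\ref{re:opt}).

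\begin{theorem}\label{th:main}
Suppose that $f+F$ is strongly regular at $\bar x$ for $0$ with modulus $\lambda$, and that $\psi$ is a majorant function for $f$ on $B(\bar x,R)$ with modulus $\lambda$. Let $\delta$ be any regularity radius and set
\[
r:=\min\{\kappa,\rho\},\qquad r_{\bar x}:=\min\{\kappa,\rho_0,\delta\}.
\]
Then $0<r_{\bar x}\le r$, and the following statements hold for every $x_0\in B(\bar x,r_{\bar x})\setminus\{\bar x\}$.
\begin{itemize}
\item[\rm(i)] Exactly one sequence $\{x_k\}$ in $B(\bar x,r_{\bar x})$ starts at $x_0$ and satisfies \eqref{eq:newton}. The sequence
\[
t_0=\|x_0-\bar x\|,\qquad t_{k+1}=|t_k-\psi(t_k)/\psi'(t_k)|,\qquad k=0,1,\ldots,
\]
is well defined, strictly decreasing and contained in $(0,r)$. Moreover, $x_k\to\bar x$, $t_k\to0$ and
\begin{equation}\label{eq:super}
\lim_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}=0,\qquad\lim_{k\to\infty}\frac{t_{k+1}}{t_k}=0.
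\end{equation}
\item[\rm(ii)] The only solution of \eqref{eq:ge} in $B(\bar x,\bar\sigma)$ is $\bar x$, where $\bar\sigma:=\min\{r_{\bar x},\sigma\}=r_{\bar x}$.
\item[\rm(iii)] Assume, for some $p\in[0,1]$, that
\begin{itemize}
\item[\bf h3)] $t\mapsto[\psi(t)/\psi'(t)-t]/t^{p+1}$ is strictly increasing on $(0,\nu)$.
\end{itemize}
Then $\rho_0=\rho$, the sequence $\{t_{k+1}/t_k^{p+1}\}$ is strictly decreasing, and
\begin{equation}\label{eq:rate}
\|x_{k+1}-\bar x\|\le\frac{t_{k+1}}{t_k^{p+1}}\,\|x_k-\bar x\|^{p+1},\qquad k=0,1,\ldots.
\end{equation}
\item[\rm(iv)] If $\psi(\rho)/(\rho\psi'(\rho))-1=1$ and $\rho<\kappa$, then the hypotheses guarantee no convergence radius bigger than $\rho$: for some problem satisfying them with the same $\psi,\lambda,\kappa,\delta$, Newton's method fails to converge from a point at distance $\rho$ from $\bar x$. The biggest value $r_{\bar x}=\rho$ is attained whenever {\bf h3} holds and $\delta\ge\rho$.
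\end{itemize}
\end{theorem}

\begin{remark}
As in \cite{FS}, the iterate $x_{k+1}$ is the solution of \eqref{eq:newton} that lies in $B(\bar x,r_{\bar x})$; there may be others outside this ball. If $x_k=\bar x$ for some $k$, the sequence stays at $\bar x$, and the first quotient in \eqref{eq:super} is read as $0$.
\end{remark}

\begin{remark}\label{re:opt}
The last assertion of \cite[Theorem~4]{FS} calls $r_{\bar x}=\rho$ the biggest convergence radius, with no condition on $\delta$. For its proof the authors refer to \cite[Lemma~2.15]{F09}, which concerns optimality over a class of problems, as in (iv). The assertion cannot hold for each problem separately. If $f$ is affine and $F\equiv\{0\}$, the method converges from every point. In the other direction, the following example shows that $\rho$ need not be a convergence radius when $\delta$ is small.

Let $X=Y=\Omega=\mathbb R$, $\bar x=0$, $f(x)=x^2/2-x$ and $F=N_C$, where $C=[-\delta,\infty)$ and $0<\delta<1/4$. Definition~\ref{def:sr} holds with $\lambda=1$, $U=V=(-\delta,\delta)$ and $s(y)=-y$. The function $\psi(t)=t^2/2-t$ on $[0,1)$ is a majorant satisfying {\bf h3} with $p=1$, and $\rho=2/3<\kappa=1$, $\theta(\rho)=1$. At $x_0=1/2<\rho$, the inclusion \eqref{eq:newton} is
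\[
1/8+x_1/2\in N_C(x_1).
\]
It has no solution: on $C$ the left-hand side is positive and $N_C(x_1)\subseteq(-\infty,0]$, while outside $C$ the cone is empty. Furthermore, $-\delta$ is a second solution of \eqref{eq:ge}, so here the radius $r_{\bar x}=\delta$ of Theorem~\ref{th:main} cannot be enlarged.
\end{remark}

For the rest of this section the hypotheses of Theorem~\ref{th:main} are in force; {\bf h3} is used only where it is mentioned.

\subsection{Preliminary results}\label{sec:step}
We need one statement about the majorant function and one about the Newton step.

\begin{proposition}\label{pr:theta}
We have $0<r_{\bar x}\le r$. The function $\theta$ is continuous on $[0,\nu)$, positive on $(0,\nu)$ and less than $1$ on $[0,r_{\bar x})$.
\end{proposition}
\begin{proof}
By {\bf h1} and {\bf h2}, $\nu>0$ and $-1\le\psi'<0$ on $[0,\nu)$. For $t\in[0,\nu)$,
\begin{equation}\label{eq:scalar}
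\int_0^1[\psi'(t)-\psi'(\tau t)]\,t\,d\tau=t\psi'(t)-\psi(t)=-\psi'(t)\,\theta(t)\,t,
\end{equation}
so $\theta(t)>0$ for $t>0$ by {\bf h2}. As $t\to0$, both $\psi(t)/t$ and $\psi'(t)$ tend to $-1$, so $\theta(t)\to0$. Hence $\theta$ is continuous and $\rho_0>0$. Also $\kappa>0$, since $\Omega$ is open. The rest follows from the definitions of $\rho_0$ and $r_{\bar x}$.
\end{proof}

\begin{lemma}\label{le:step}
Let $x\in B(\bar x,r_{\bar x})$ and $t=\|x-\bar x\|$. The inclusion
\begin{equation}\label{eq:step}
0\in f(x)+f'(x)(z-x)+F(z)
\end{equation}
has exactly one solution $z$ in $B(\bar x,r_{\bar x})$, and this solution satisfies $\|z-\bar x\|\le\theta(t)\,t$.
\end{lemma}
\begin{proof}
Translate so that $\bar x=0$. Put $B:=B(0,r_{\bar x})$, $q:=1+\psi'(t)\in[0,1)$ and $t_+:=\theta(t)t<r_{\bar x}$. The difference between the linearizations of $f$ at $0$ and at $x$ is
\begin{align*}
g(z)&:=[f(0)+f'(0)z]-[f(x)+f'(x)(z-x)]\\
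&\phantom{:}=\int_0^1[f'(x)-f'(\tau x)]\,x\,d\tau+[f'(0)-f'(x)]\,z.
\end{align*}
By \eqref{eq:maj} and \eqref{eq:scalar}, the integral has norm at most $(1-q)t_+/\lambda$. By \eqref{eq:maj} with $\tau=0$, we have $\|f'(0)-f'(x)\|\le q/\lambda$. Thus $g$ is $(q/\lambda)$-Lipschitz and
\begin{equation}\label{eq:key}
\lambda\|g(z)\|\le(1-q)\,t_++q\,\|z\|.
\end{equation}

For $z\in B$ the right-hand side is less than $r_{\bar x}\le\delta$, so $g(z)\in V$; also $z\in U$. Adding $g(z)$ to both sides turns \eqref{eq:step} into $g(z)\in f(0)+f'(0)z+F(z)$. By \eqref{eq:sr}, the solutions of \eqref{eq:step} in $B$ are therefore the fixed points of $\Phi:=s\circ g:B\to X$.

The map $\Phi$ is $q$-Lipschitz, so it has at most one fixed point. Since $s(0)=0$, we have $\|\Phi(z)\|\le\lambda\|g(z)\|$, and \eqref{eq:key} shows that $\Phi$ maps $B[0,t_+]\subseteq B$ into itself. By Theorem~\ref{th:banach}, it has a fixed point in $B[0,t_+]$.
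\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
The bounds on $r_{\bar x}$ are in Proposition~\ref{pr:theta}.

(i) By Lemma~\ref{le:step}, the sequence $\{x_k\}$ exists and is unique. Since $0<\theta<1$ on $(0,t_0]$ and $|t-\psi(t)/\psi'(t)|=\theta(t)t$ there, $\{t_k\}$ is well defined, strictly decreasing and contained in $(0,r)$. Writing $d_k:=\|x_k-\bar x\|$, we have
\begin{equation}\label{eq:rec}
d_0=t_0,\qquad d_{k+1}\le\theta(d_k)\,d_k,\qquad t_{k+1}=\theta(t_k)\,t_k.
\end{equation}
Let $c<1$ be the maximum of $\theta$ on $[0,t_0]$. By induction, $d_k$ and $t_k$ are at most $c^kt_0$, so both tend to $0$. Hence $\theta(d_k)\to0$ and $\theta(t_k)\to0$, and \eqref{eq:rec} gives \eqref{eq:super}.

(ii) If $x\in B(\bar x,r_{\bar x})$ solves \eqref{eq:ge}, then $z=x$ solves \eqref{eq:step}. By Lemma~\ref{le:step}, $t=\|x-\bar x\|$ satisfies $t\le\theta(t)t$, so $t=0$. Also $\sigma\ge\min\{\kappa,\nu\}\ge r_{\bar x}$, because $\psi<0$ on $(0,\nu)$.

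(iii) Condition {\bf h3} says that $\theta(t)/t^p$ is strictly increasing, so $t_{k+1}/t_k^{p+1}=\theta(t_k)/t_k^p$ is strictly decreasing. It also makes $\theta$ increasing. Therefore $\rho_0=\rho$, and \eqref{eq:rec} gives $d_k\le t_k$ by induction. Consequently $d_{k+1}\le\theta(d_k)d_k\le[\theta(t_k)/t_k^p]\,d_k^{p+1}$, which is \eqref{eq:rate}.

(iv) Take $X=Y=\mathbb R$, $\Omega=(-\kappa,\kappa)$, $\bar x=0$, $F\equiv\{0\}$ and $f(x)=\operatorname{sgn}(x)\,\psi(|x|)/\lambda$. Then $f'(x)=\psi'(|x|)/\lambda$, so \eqref{eq:maj} holds with equality, and \eqref{eq:sr} holds with $U=V=\mathbb R$ and $s(y)=-\lambda y$. Since $\psi(\rho)/\psi'(\rho)=2\rho$, the Newton sequence from $x_0=\rho$ is $\rho,-\rho,\rho,\ldots$, which does not converge. The last statement follows from the equality $\rho_0=\rho$ in (iii).
\end{proof}

\section{Particular cases}\label{sec:cases}
Once a majorant function is known, applying Theorem~\ref{th:main} amounts to computing $\theta$. We do this for the two classes considered in \cite[Section~4]{FS}. In both, $f+F$ is strongly regular at $\bar x$ for $0$ with modulus $\lambda$ and regularity radius $\delta$, and $\kappa$ is defined from the indicated value of $R$.

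\subsection{Under a H\"older-type condition}
For equations, the radius below appears in \cite{TW} when $p=1$ and in \cite{Huang} in general.

\begin{corollary}
Let $K>0$, $0<p\le1$ and $R=K^{-1/p}$. Suppose that
\[
\lambda\|f'(x)-f'(\bar x+\tau(x-\bar x))\|\le K(1-\tau^p)\|x-\bar x\|^p,\qquad x\in B(\bar x,\kappa),\quad\tau\in[0,1].
\]
Then the conclusions of Theorem~\ref{th:main}, including \eqref{eq:rate}, hold with
\[
\rho_0=\rho=\left[\frac{p+1}{(2p+1)K}\right]^{1/p},\qquad t_{k+1}=\frac{Kp\,t_k^{p+1}}{(p+1)(1-Kt_k^p)}.
\]
\end{corollary}
\begin{proof}
The hypothesis is \eqref{eq:maj} for $\psi(t)=Kt^{p+1}/(p+1)-t$, which satisfies {\bf h1} and {\bf h2}. Here $\theta(t)=Kpt^p/[(p+1)(1-Kt^p)]$. Thus {\bf h3} holds, and solving $\theta(t)=1$ gives $\rho$.
\end{proof}

\subsection{Under a Smale-type condition}
For equations, results of the following kind originate in \cite{Smale}.

\begin{corollary}
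Let $\gamma>0$ and $R=1/\gamma$. Suppose that $f$ is analytic and $\lambda\|f^{(n)}(\bar x)\|\le n!\,\gamma^{n-1}$ for all $n\ge2$. Then the conclusions of Theorem~\ref{th:main}, including \eqref{eq:rate} with $p=1$, hold with
\[
\rho_0=\rho=\frac{5-\sqrt{17}}{4\gamma},\qquad t_{k+1}=\frac{\gamma t_k^2}{2(1-\gamma t_k)^2-1}.
\]
\end{corollary}
\begin{proof}
The function $\psi(t)=t/(1-\gamma t)-2t=-t+\sum_{n\ge2}\gamma^{n-1}t^n$ satisfies {\bf h1} and {\bf h2}. Let $t=\|x-\bar x\|<\kappa$. Since $\gamma t<1$, the Taylor series at $0$ of the analytic function $\tau\mapsto f'(\bar x+\tau(x-\bar x))$ has radius of convergence greater than $1$. By the identity theorem it represents this function on $[0,1]$. Hence
\[
\lambda\|f'(x)-f'(\bar x+\tau(x-\bar x))\|\le\sum_{n\ge2}n(\gamma t)^{n-1}(1-\tau^{n-1})=\psi'(t)-\psi'(\tau t),
\]
which is \eqref{eq:maj}. Here $\theta(t)=\gamma t/[2(1-\gamma t)^2-1]$. Thus {\bf h3} holds with $p=1$, and solving $\theta(t)=1$ in $(0,\nu)$ gives $\rho$.
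\end{proof}

\section{Final remarks}\label{sec:final}
The mapping $F$ enters the proof only through the equivalence \eqref{eq:sr} at the solution. Neither a closed graph for $F$ nor a second derivative of $\psi$, both assumed in \cite{FS}, is needed. The latter point matters in the H\"older case with $p<1$, where $\psi$ is not twice differentiable at $0$. Finally, the formula $r_{\bar x}=\min\{\kappa,\rho_0,\delta\}$ shows what changes in passing from equations to generalized equations: the error bounds remain those of \cite{F11}, and the convergence radius is limited in addition by the regularity radius.

\end{document}
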